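# Vertical Federated Learning over Cloud-RAN: Convergence from a Difference of Two Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vertical federated learning (FL) over a cloud radio access network (Cloud-RAN), channel noise and fronthaul quantization perturb every gradient step. Shi, Xia, Zhou, Mao, Jiang, and Tao showed that training converges linearly up to a discounted sum of the noise variances. Their proof, like the standard analysis of inexact gradient descent, derives a descent estimate, derives a gradient lower bound by solving an auxiliary minimization problem, and then combines the two. In this paper, we replace these three stages by one difference of two squares. Together with a one-line variance calculation, this proves the full theorem without auxiliary lemmas. The same inequality also covers the exact nonlinear receiver under an explicit noise condition, and leads to the optimal contraction rate.

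**Index Terms**—Vertical federated learning, cloud radio access network, over-the-air computation, inexact gradient descent.

## I. Introduction

Vertical federated learning (FL) trains one model on devices that hold different features of the same samples. In each round, a server adds the local predictions and returns the derivative of the loss. Shi *et al.* [1] implement this exchange by over-the-air computation (AirComp) in a cloud radio access network (Cloud-RAN). Their main result [1, Theorem 1] bounds the expected excess loss in terms of the uplink and downlink noise variances. This bound is the objective of their transceiver and quantizer design.

The closest earlier analysis is that of Friedlander and Schmidt [2, Lemma 2.1]. The appendix of [1] follows the same route, which is the simplest we know of in the literature. It has three stages:

1. Expand the smoothness inequality along the noisy step and cancel the cross terms.
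2. Minimize both sides of the strong convexity inequality to obtain the Polyak–Łojasiewicz (PL) inequality [3].
3. Eliminate the gradient norm between the two results.

Short proofs that assume the PL inequality [4], [5] still need the second stage when applied under the hypotheses of [1]. Another line of work writes convergence proofs as weighted sums of inequalities with square remainders [6], [7], and recently searches for simple proofs of this form [8]. It obtains sharp rates from interpolation inequalities, which must themselves be established first.

In this paper, we apply the weighted-sum idea directly to the two assumptions of [1]. When each assumption is weighted by its own curvature constant, their difference is a difference of two squares. The first square is exactly the squared communication error, and the second can be dropped. Our contributions are the following.

- We prove [1, Theorem 1] with no separate descent estimate, no auxiliary minimization, and no expansion of the noisy gradient. Appendix A is the entire proof.
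- We show that the same inequality gives two extensions. One removes the Taylor approximation used in [1], and the other squares the contraction rate. Neither is needed for the main theorem.

Section II describes the model, Section III states the theorem and compares the proofs, Section IV gives the extensions, and Section V concludes.

Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^{\mathsf T}$ is the transpose. We use the convention $0^0=1$.

## II. System Model

### A. Vertical Federated Learning

There are $K$ devices and $L$ samples. Device $k$ holds the features $\boldsymbol x_{i,k}$ of sample $i$ and the block $\boldsymbol w_k$ of the model $\boldsymbol w\in\mathbb R^d$. The training objective is

$$
F(\boldsymbol w)=\frac1L\sum_{i=1}^L \ell_i\Big(\sum_{k=1}^K g_k(\boldsymbol w_k,\boldsymbol x_{i,k})\Big)+\lambda\sum_{k=1}^K r_k(\boldsymbol w_k).
$$

The local predictors $g_k$ and regularizers $r_k$ are differentiable. The loss $\ell_i$ includes the label and the output nonlinearity, and $G_i=\ell_i'$ is differentiable. In round $t$, let

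$$
s^{(t)}(i)=\sum_{k=1}^K g_k(\boldsymbol w_k^{(t)},\boldsymbol x_{i,k}),\qquad
\boldsymbol a^{(t)}_{i,k}=\nabla_{\boldsymbol w_k}g_k(\boldsymbol w_k^{(t)},\boldsymbol x_{i,k}).
$$

For linear predictors, $\boldsymbol a^{(t)}_{i,k}=\boldsymbol x_{i,k}$. The $k$-th block of the gradient is

$$
\nabla_kF(\boldsymbol w^{(t)})=\frac1L\sum_{i=1}^L G_i\big(s^{(t)}(i)\big)\boldsymbol a^{(t)}_{i,k}+\lambda\nabla r_k(\boldsymbol w^{(t)}_k). \tag{1}
$$

### B. AirComp-Based Cloud-RAN

With the zero-forcing transceivers of [1], the server observes $s^{(t)}(i)$ in additive noise, applies $G_i$, and broadcasts the result. Device $k$ receives

$$
\hat G^{(t)}_{i,k}=G_i\big(s^{(t)}(i)+n^{(t)}_{\rm UL}(i)\big)+n^{(t)}_{{\rm DL},k}(i). \tag{2}
$$

Both noise terms include channel noise and fronthaul quantization noise.

Let $\mathbb E_t$ denote expectation conditional on the past, including $\boldsymbol w^{(t)}$, and on the channels and system parameters of round $t$. Under this conditioning, for each $k$, the $2L$ variables $n^{(t)}_{\rm UL}(i)$ and $n^{(t)}_{{\rm DL},k}(i)$ are independent centered Gaussians. Their variances are $\sigma^2_{\rm UL}(t)$ and $\sigma^2_{{\rm DL},k}(t)$, respectively. The noises of different devices may be correlated.

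Device $k$ substitutes $\hat G^{(t)}_{i,k}$ for $G_i(s^{(t)}(i))$ in (1) and takes a step with learning rate $\mu$. Thus

$$
\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}-\mu\big(\nabla F(\boldsymbol w^{(t)})+\boldsymbol e^{(t)}\big),\qquad
\boldsymbol e^{(t)}_k=\frac1L\sum_{i=1}^L\Big(\hat G^{(t)}_{i,k}-G_i\big(s^{(t)}(i)\big)\Big)\boldsymbol a^{(t)}_{i,k}. \tag{3}
$$

## III. Convergence Analysis

In this section, we specify the receiver hypothesis of [1] and then state the convergence theorem.

### A. First-Order Receiver Model

The theorem in [1] assumes that the received estimate is unbiased in the sense of [1, Lemma 1]. There, and in the proof of that theorem, this means that the second-order term in the uplink noise is discarded. In other words, (2) is replaced by

$$
\hat G^{(t)}_{i,k}=G_i\big(s^{(t)}(i)\big)+G_i'\big(s^{(t)}(i)\big)n^{(t)}_{\rm UL}(i)+n^{(t)}_{{\rm DL},k}(i). \tag{4}
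$$

We adopt the same hypothesis in Theorem 1, and return to (2) in Section IV-A.

### B. Convergence Result

The assumptions on the objective are those of [1].

**Assumption 1** (Strong convexity). *For some $\alpha>0$ and all $\boldsymbol w,\boldsymbol v\in\mathbb R^d$,*

$$
F(\boldsymbol w+\boldsymbol v)-F(\boldsymbol w)\ge\nabla F(\boldsymbol w)^{\mathsf T}\boldsymbol v+\tfrac\alpha2\|\boldsymbol v\|^2 .
$$

**Assumption 2** (Smoothness). *For some $\beta>0$ and all $\boldsymbol w,\boldsymbol u\in\mathbb R^d$,*

$$
F(\boldsymbol w+\boldsymbol u)-F(\boldsymbol w)\le\nabla F(\boldsymbol w)^{\mathsf T}\boldsymbol u+\tfrac\beta2\|\boldsymbol u\|^2 .
$$

These imply $\alpha\le\beta$, so $\rho=1-\alpha/\beta\in[0,1)$. Let $\boldsymbol w^*$ be the minimizer of $F$, and let $\Delta_t=F(\boldsymbol w^{(t)})-F(\boldsymbol w^*)$.

**Theorem 1** (Convergence over Cloud-RAN [1]). *Let Assumptions 1 and 2 hold, and run (3) with $\mu=1/\beta$ and the receiver (4). Then, for every $T\ge0$,*

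$$
\mathbb E[\Delta_T]\le\rho^T\,\mathbb E[\Delta_0]+\frac{1}{2L^2\beta}\,\mathbb E[B(T)], \tag{5}
$$

*where*

$$
B(T)=\sum_{t=0}^{T-1}\rho^{T-t-1}V(t),\qquad
V(t)=\sum_{k=1}^K\Big(\Phi_{1,k}(t)\sigma^2_{\rm UL}(t)+\Phi_{2,k}(t)\sigma^2_{{\rm DL},k}(t)\Big), \tag{6}
$$

$$
\Phi_{1,k}(t)=\sum_{i=1}^LG_i'\big(s^{(t)}(i)\big)^2\|\boldsymbol a^{(t)}_{i,k}\|^2,\qquad
\Phi_{2,k}(t)=\sum_{i=1}^L\|\boldsymbol a^{(t)}_{i,k}\|^2 .
$$

*Proof.* See Appendix A. ∎

**Remark 1** (Comparison of statements). The statement printed in [1] has the larger constant $3/(2L^2\beta)$ and is written for $\boldsymbol a^{(t)}_{i,k}=\boldsymbol x_{i,k}$. Theorem 1 is the stronger form reached in the appendix of [1], and it implies the printed one. Since $B(T)$ depends on the random iterates, we write out the expectation that is left implicit there.

**Remark 2** (Comparison of proofs). The single display (7) in Appendix A replaces all three stages listed in Section I. Those stages produce $\|\nabla F\|^2$ in two separate calculations, only to cancel it afterwards. In (7), this quantity is never estimated, and the update rule is used only to identify a square.

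The one-round bound that results is that of [2, Lemma 2.1], and the simplification lies in its derivation. If the classical proof is unfolded into a single identity, it has the same two hypotheses and the same square remainder. The two proofs therefore tie in the hypothesis and residual counts of [8], and we claim no improvement in those counts. Dropping the remainder can also be read as comparing the gradient step with the point $\rho\boldsymbol w^{(t)}+(1-\rho)\boldsymbol w^*$. Comparisons along this segment were used by Nesterov [9].

## IV. Extensions

Inequality (7) holds for an arbitrary step. This section uses that freedom in two ways.

### A. Exact Receiver

The receiver (2) is generally biased, but (7) makes no use of unbiasedness. When the uplink noise is small, the constant printed in [1] absorbs the whole Taylor remainder.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and run (3) with $\mu=1/\beta$ and the exact receiver (2). Suppose that every $G_i'$ is $\gamma$-Lipschitz and that $\gamma\sqrt L\,\sigma^2_{\rm UL}(t)\le\sigma_{{\rm DL},k}(t)$ for all $k$ and $t$. Then*

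$$
\mathbb E[\Delta_T]\le\rho^T\,\mathbb E[\Delta_0]+\frac{3}{2L^2\beta}\,\mathbb E[B(T)].
$$

*Proof.* See Appendix B. ∎

**Remark 3.** For the receiver (2), unbiasedness at the iterates does not by itself imply this bound. Take $K=L=d=T=1$, $g_1=w$, $\ell_1(s)=s^2/2+\cos s$, and $\lambda r_1(w)=w^2/2$. Then $F''(w)=2-\cos w$, so $\alpha=1$, $\beta=3$, and $w^*=0$.

Start at $w^{(0)}=0$. Since $G_1(s)=s-\sin s$ is odd, (2) is unbiased. Since $G_1'(0)=0$, the bound would give $\mathbb E[\Delta_1]\le\sigma^2_{{\rm DL},1}/2$. However,

$$
\mathbb E[\Delta_1]\ge\tfrac12\mathbb E\big[(w^{(1)})^2\big]\ge\tfrac1{18}\mathbb E\big[G_1(n_{\rm UL})^2\big].
$$

For fixed $\sigma_{\rm UL}>0$, this contradicts the bound once $\sigma_{{\rm DL},1}$ is small. Some further hypothesis, such as (4) or the noise condition of Theorem 2, is therefore necessary.

### B. Optimal Contraction Rate

Without noise, the sharp rate is known to be $\rho^2$ [7]. A shorter certificate appears in [8], and Cortild and Ketels [10] obtain the rate under the PL inequality by following a gradient ascent curve from the new iterate. Our argument is close to theirs, with a straight line in place of the curve.

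**Theorem 3.** *Under the hypotheses of Theorem 1, $\rho$ may be replaced by $\rho^2$ in both (5) and (6). Neither this rate nor the constant $1/(2L^2\beta)$ can be decreased.*

*Proof.* See Appendix C. ∎

## V. Conclusion

We proved the convergence theorem for vertical FL over Cloud-RAN from one difference of squares and one variance calculation. The same inequality covers the nonlinear receiver when the uplink noise is small, and gives the optimal contraction rate for the first-order receiver. In all three results, the communication noise enters through $V(t)$, the per-round quantity minimized in [1].

## Appendix A: Proof of Theorem 1

Write $\boldsymbol w=\boldsymbol w^{(t)}$, $\boldsymbol p=\nabla F(\boldsymbol w)$, $\boldsymbol u=\boldsymbol w^{(t+1)}-\boldsymbol w$, and $\boldsymbol v=\boldsymbol w^*-\boldsymbol w$. By $\beta\rho=\beta-\alpha$ and Assumptions 1 and 2,

$$
\begin{aligned}
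2\beta(\Delta_{t+1}-\rho\Delta_t)
&=2\beta\big[F(\boldsymbol w+\boldsymbol u)-F(\boldsymbol w)\big]-2\alpha\big[F(\boldsymbol w+\boldsymbol v)-F(\boldsymbol w)\big]\\
&\le\big(2\beta\boldsymbol p^{\mathsf T}\boldsymbol u+\beta^2\|\boldsymbol u\|^2\big)-\big(2\alpha\boldsymbol p^{\mathsf T}\boldsymbol v+\alpha^2\|\boldsymbol v\|^2\big)\\
&=\|\boldsymbol p+\beta\boldsymbol u\|^2-\|\boldsymbol p+\alpha\boldsymbol v\|^2 .
\end{aligned} \tag{7}
$$

The update (3) says that $\boldsymbol p+\beta\boldsymbol u=-\boldsymbol e^{(t)}$, so the right-hand side is at most $\|\boldsymbol e^{(t)}\|^2$. By (4), each block $\boldsymbol e^{(t)}_k$ is a sum of conditionally independent centered vectors. Their variances add, which gives

$$
\mathbb E_t\|\boldsymbol e^{(t)}\|^2=\frac1{L^2}\sum_{k,i}\Big(G_i'\big(s^{(t)}(i)\big)^2\sigma^2_{\rm UL}(t)+\sigma^2_{{\rm DL},k}(t)\Big)\|\boldsymbol a^{(t)}_{i,k}\|^2=\frac{V(t)}{L^2}. \tag{8}
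$$

Hence $\mathbb E[\Delta_{t+1}]\le\rho\,\mathbb E[\Delta_t]+\mathbb E[V(t)]/(2L^2\beta)$. Since $B(0)=0$ and $B(t+1)=\rho B(t)+V(t)$, induction gives (5). ∎

## Appendix B: Proof of Theorem 2

We omit the round index. The receiver (2) differs from (4) by a remainder $R_i$, which is a function of $n_{\rm UL}(i)$ under the conditioning. Since $G_i'$ is $\gamma$-Lipschitz, $|R_i|\le\frac\gamma2 n_{\rm UL}(i)^2$. The Cauchy–Schwarz inequality, the Gaussian fourth moment, and the noise condition give

$$
\mathbb E_t\Big\|\sum_iR_i\boldsymbol a_{i,k}\Big\|^2\le\Phi_{2,k}\sum_i\mathbb E_t[R_i^2]\le\tfrac34L\gamma^2\sigma^4_{\rm UL}\Phi_{2,k}\le\tfrac34\Phi_{2,k}\sigma^2_{{\rm DL},k}.
$$

The downlink part of $\boldsymbol e_k$ is centered and independent of the uplink part, so their second moments add. Applying $\|\boldsymbol y+\boldsymbol z\|^2\le2\|\boldsymbol y\|^2+2\|\boldsymbol z\|^2$ to the linear and remainder terms of the uplink part, we obtain

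$$
L^2\,\mathbb E_t\|\boldsymbol e_k\|^2\le2\Phi_{1,k}\sigma^2_{\rm UL}+\big(\tfrac32+1\big)\Phi_{2,k}\sigma^2_{{\rm DL},k}.
$$

Summing over $k$ yields $\mathbb E_t\|\boldsymbol e^{(t)}\|^2\le3V(t)/L^2$. The argument of Appendix A now applies with this bound in place of (8). ∎

## Appendix C: Proof of Theorem 3

Keep the notation of Appendix A, and let $\boldsymbol c=\boldsymbol w-\boldsymbol p/\beta$ be the noiseless update. Using an arbitrary point $\boldsymbol y$ in place of $\boldsymbol w^{(t+1)}$ in (7) gives

$$
F(\boldsymbol y)-F(\boldsymbol w^*)-\tfrac\beta2\|\boldsymbol y-\boldsymbol c\|^2\le\rho\Delta_t. \tag{9}
$$

We claim that $F(\boldsymbol c)-F(\boldsymbol w^*)\le\rho^2\Delta_t$. If $\rho=0$, take $\boldsymbol y=\boldsymbol c$. Otherwise, choose $\boldsymbol y$ so that $\boldsymbol c=\rho\boldsymbol y+(1-\rho)\boldsymbol w^*$. Apply Assumption 1 from $\boldsymbol c$ to $\boldsymbol y$ and from $\boldsymbol c$ to $\boldsymbol w^*$, and add with weights $\rho$ and $1-\rho$. The gradient terms cancel, leaving

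$$
\rho F(\boldsymbol y)+(1-\rho)F(\boldsymbol w^*)-F(\boldsymbol c)\ge\frac\alpha2\Big(\rho+\frac{\rho^2}{1-\rho}\Big)\|\boldsymbol y-\boldsymbol c\|^2=\frac{\rho\beta}2\|\boldsymbol y-\boldsymbol c\|^2 .
$$

Thus $F(\boldsymbol c)-F(\boldsymbol w^*)$ is at most $\rho$ times the left-hand side of (9), which proves the claim.

Now $\boldsymbol w^{(t+1)}=\boldsymbol c-\boldsymbol e^{(t)}/\beta$ and $\mathbb E_t[\boldsymbol e^{(t)}]=\boldsymbol 0$. Assumption 2 at $\boldsymbol c$, together with the claim and (8), gives

$$
\mathbb E_t[\Delta_{t+1}]\le\rho^2\Delta_t+\frac{V(t)}{2L^2\beta},
$$

and induction yields the bound.

For optimality, take $K=L=d=1$, $g_1=w$, $\lambda=0$, and $\ell_1(s)=hs^2/2$. With $h=\alpha$ and no noise, $\Delta_T=\rho^{2T}\Delta_0$. With $h=\beta$ and $w^{(0)}=0$, $\mathbb E[\Delta_1]=\mathbb E[V(0)]/(2\beta)$. ∎

## References

[1] Y. Shi, S. Xia, Y. Zhou, Y. Mao, C. Jiang, and M. Tao, "Vertical federated learning over Cloud-RAN: Convergence analysis and system optimization," arXiv:2305.06279, 2023.

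[2] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, pp. A1380–A1405, 2012.

[3] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, pp. 864–878, 1963.

[4] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795–811.

[5] H. Karimi, J. Nutini, and M. Schmidt, "The Polyak–Łojasiewicz paper: A 10-year retrospective," arXiv:2611.17745, 2026.

[6] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, pp. 451–482, 2014.

[7] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *J. Optim. Theory Appl.*, vol. 178, no. 2, pp. 455–476, 2018.

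[8] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor, "Finding simple proofs for first-order optimization," arXiv:2607.08753, 2026.

[9] Yu. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, pp. 125–161, 2013.

[10] D. Cortild and L. Ketels, "Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality," arXiv:2612.26582, 2026.
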